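# Understanding Weight Decay and Confidence in Deep Learning: One Entropy Increases, and Nothing Else Is Forced

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a larger weight decay makes the predictions of a deep classifier more uniform on its training distribution. For Fenchel–Young losses and models that are homogeneous of degree at least two, we prove that the entropy generating the loss increases on average with the decay coefficient. This holds at global minimizers and along continuous branches of local minimizers. Our main theorem is a converse. Fix a bias-free ReLU architecture of depth at least three and width at least the number of classes. Every finite sequence of confidence distributions with nondecreasing entropy is then approximated by the regularization path on some sample. With cross-entropy and 1000 classes, for example, raising the weight decay can raise the mean confidence from 25% to 79%. Among smooth symmetric scores, two inputs already single out the entropy, however wide the network.

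## 1 Introduction

Weight decay is commonly expected to make a classifier less confident, and experiments link it to better calibration (Guo et al., 2017). Qi, Gong and Li (2025, Theorem 2) give this expectation a mathematical form for Fenchel–Young losses. They measure the non-uniformity of a predicted distribution $p$ by $\|p\|_2^2$ and bound it by $1/|\mathcal Y|+k\|\theta\|_2^2$ near $\theta=0$. From this they argue that limiting the parameter norm moves predictions toward the uniform distribution.

**Motivation.** A bound near the origin does not compare two trained networks. Suppose that one architecture is trained twice on the same data, with decay coefficients $\lambda<\lambda'$. *In what sense must the second network be less confident than the first?* For linear models, convex duality gives an answer. For deep networks the objective is non-convex, and its minimizers can jump between unrelated functions as $\lambda$ varies.

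**Contribution.** We prove the following.

1. For homogeneous models of degree $L\ge2$, the mean of the entropy $-\Omega(p)$ associated with the loss is nondecreasing in $\lambda$ (Theorem 2).
2. For ReLU networks of any fixed depth $L\ge3$ and width $m\ge|\mathcal Y|$, this is the only restriction on the distribution of confidence, up to arbitrarily small error (Theorem 3). Every continuous statistic of that distribution which is always monotone is a function of the mean entropy.
3. For every depth $L\ge2$ and all widths at least two, every smooth symmetric score that is not an affine function of $\Omega$ fails to be monotone on a problem with two inputs (Theorem 5). In particular, the mean of $\|p\|_2^2$ is always monotone exactly for the sparsemax loss, up to scale.
4. Monotonicity can fail for every degree $L<2$. It can also fail when the output bias is decayed.

**Organization.** Section 2 discusses earlier work, and Section 3 gives notation and lemmas. Section 4 contains the theorems and their proofs. Section 5 presents exact examples, and Section 6 concludes.

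## 2 Related Work

Blondel et al. (2020) introduced Fenchel–Young losses and their correspondence with generalized entropies. Qi, Gong and Li (2025) use them to treat classification as conditional distribution estimation, and Qi (2026) develops that framework further.

The closest earlier results concern linear models. There, regularized risk minimization is dual to a relaxed maximum entropy problem (Altun and Smola, 2006; Dudík et al., 2007), and monotonicity of the entropy can be read from the dual. Confidence and calibration have also been computed for high-dimensional linear classifiers with Gaussian data (Bai et al., 2021; Clarté et al., 2023). These arguments rely on convexity.

For non-convex models, optimality under post-processing implies calibration (Błasiok et al., 2023). In particular, optimizing the temperature makes the entropy equal the cross-entropy (Guo et al., 2017; Braverman et al., 2020). Proposition 1 is the penalized form of that identity. Rescaling homogeneous networks is a standard tool in margin theory, which describes the limits of vanishing decay or infinite training time (Wei et al., 2019; Lyu and Li, 2020). Mairal and Yu (2012) study worst-case regularization paths for the Lasso.

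Our constructions borrow three elementary ideas. Any law with the correct mean is a law of posterior probabilities (see Kamenica and Gentzkow, 2011). Weight decay controls the product of the layer norms (Neyshabur et al., 2015). Taking positive parts does not increase a Dirichlet form (Beurling and Deny, 1958). To our knowledge, neither the monotonicity theorem for deep networks nor a converse has appeared before.

## 3 Preliminaries

### 3.1 Notation

1. There are $C=|\mathcal Y|\ge2$ classes. The probability simplex is $\Delta$, its relative interior is $\Delta^\circ$, its vertices are $\mathbf 1_y$, and its center is $u$. For $z\in\mathbb R^C$, the vector $\bar z$ is $z$ with the mean of its coordinates subtracted. Unmarked norms are Euclidean or Frobenius norms, and $[m]=\{1,\dots,m\}$.

2. Throughout, $\Omega:\Delta\to\mathbb R$ is continuous, strictly convex, invariant under permutations, and zero at the vertices. Put
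$$\Omega^*(z)=\max_{q\in\Delta}\{\langle q,z\rangle-\Omega(q)\},\qquad d_\Omega(q,z)=\Omega(q)+\Omega^*(z)-\langle q,z\rangle\ge0 .$$
The unique maximizer is the prediction $p(z)=\nabla\Omega^*(z)$. It is continuous in $z$. Both $p(z)$ and $d_\Omega(q,z)$ depend on $z$ only through $\bar z$. The largest entropy is $h_*=-\Omega(u)=d_\Omega(\mathbf 1_y,0)$. Softmax cross-entropy corresponds to $\Omega(q)=\sum_cq_c\log q_c$, and sparsemax to $\Omega(q)=(\|q\|^2-1)/2$.

3. With $\sigma(t)=\max(t,0)$, a *ReLU network of depth $L$* is
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^C,\qquad \|\theta\|^2=\sum_\ell\|W_\ell\|^2 .$$

### 3.2 Lemmas

**Lemma 1 (Fenchel–Young identities).** *Let $q\in\Delta$, $z\in\mathbb R^C$ and $p=p(z)$. Then:*

1. $d_\Omega(q,z)=\langle p-q,z\rangle+\Omega(q)-\Omega(p)$.
2. $\sum_yq_y\,d_\Omega(\mathbf 1_y,z)=-\Omega(q)+d_\Omega(q,z)$.
3. $\frac1C\sum_yd_\Omega(\mathbf 1_y,z)\ge\max_c\bar z_c$.
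4. *If $d_\Omega(q,z_n)\to0$, then $p(z_n)\to q$.*

*Proof.* Parts 1 and 2 follow from the definitions. Part 2 is the decomposition in Proposition 1 of Qi, Gong and Li (2025). Part 3 follows from $\Omega^*(z)\ge\max_cz_c$. For part 4, expand $d_\Omega(\frac{p+q}2,z)\ge0$ and use $d_\Omega(p,z)=0$ to obtain
$$d_\Omega(q,z)\ge\Omega(p)+\Omega(q)-2\Omega\big(\tfrac{p+q}2\big).$$
The right side is continuous on the compact simplex and vanishes only at $p=q$. ∎

The next two lemmas show that prescribed zeros can force a network to choose one block of its input. Write $x\in\mathbb R^{km}$ as $(x^1,\dots,x^k)$ with $x^j\in\mathbb R^m$, and let
$$Z=\{x:\ \text{every block }x^j\text{ has at least one zero coordinate}\}.$$

**Lemma 2 (Block selection).** *Let $m\ge2$, let $W$ be an $m\times km$ matrix, and let $g(x)$ be any vector-valued function of $Wx$. If $g$ vanishes on $Z$, then $g(x)$ depends on only one block of $x$.*

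*Proof.* Assume $g\not\equiv0$, and let $E$ be the row space of $W$. For $\tau\in[m]^k$, let $E_\tau$ be the span of the coordinate vectors indexed by $(j,\tau_j)$, $j\in[k]$. The function $g$ vanishes on $E_\tau^\perp\subset Z$ and is invariant under translations by $E^\perp$. Hence $E^\perp+E_\tau^\perp$ is a proper subspace, which means that
$$E\cap E_\tau\ne\{0\}\qquad\text{for every }\tau. \tag{1}$$

For $a\in[m]$, apply (1) to $\tau=(a,\dots,a)$. This gives a vector $v_a\in E$ with support $S_a\times\{a\}$, where $\emptyset\neq S_a\subset[k]$. These $m$ vectors have disjoint supports and $\dim E\le m$, so they form a basis of $E$. The support of each nonzero vector of $E$ therefore contains the support of some $v_a$. By (1), the sets
$$A_a=\{\tau:\ \tau_j=a\text{ for all }j\in S_a\},\qquad a\in[m],$$
cover $[m]^k$. The set $A_a$ occupies a fraction $m^{-|S_a|}\le1/m$ of $[m]^k$. Thus each $S_a$ is a singleton and the $A_a$ are pairwise disjoint. If two of the singletons differed, the corresponding sets would intersect. So all $S_a$ equal one $\{j\}$, and $E$ is the $j$-th block. ∎

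**Lemma 3 (A network on one block).** *Let $L\ge3$ and $m\ge C$. There is a ReLU network $F:\mathbb R^m\to\mathbb R^C$ of depth $L$, with all hidden widths $m$, that vanishes whenever an input coordinate is zero. Moreover, for every $q\in\Delta^\circ$ there is an input $\zeta(q)$ with $p(F(\zeta(q)))=q$.*

*Proof.* For $2\le a\le m$, define
$$(W_1x)_1=x_1,\qquad (W_1x)_a=x_1-x_a,$$
$$(W_2y)_1=y_1-\sum_{b\ge2}y_b,\qquad (W_2y)_a=(W_2y)_1-y_a .$$
Let any further hidden layers be identities. Set $(W_Lg)_1=g_1/2$ and $(W_Lg)_c=g_c$ for $2\le c\le C$.

Put $y=\sigma(W_1x)\ge0$. If $x_1=0$, then $y_1=0$. If $x_a=0$ for some $a\ge2$, then $y_a=y_1$. In both cases $W_2y\le0$, so $F(x)=0$.

Next, suppose that $0\le g_a\le g_1$ for all $a$. Put $y_a=g_1-g_a$ for $a\ge2$ and $y_1=g_1+\sum_{a\ge2}y_a$. Then $y\ge0$ and $W_2y=g$, so $F(W_1^{-1}y)=W_Lg$. The range of $F$ thus contains every $z$ with $0\le z_c\le2z_1$ for all $c$. Every vector has this form after a large constant is added to its coordinates. Finally, each $q\in\Delta^\circ$ equals $p(z)$ for a subgradient $z$ of $\Omega$ at $q$. ∎

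**Lemma 4 (Norm bound on two inputs).** *Let $x_1,x_2$ be linearly independent, with $\langle x_1,x_2\rangle\ge0$, and let $Q$ be the inverse of their Gram matrix. For a matrix $M$ with two columns, put $\|M\|_Q=\|MQ^{1/2}\|$. For a ReLU network of depth $L$ and any widths, the matrix $\mathbf f=(f_\theta(x_1),f_\theta(x_2))$ satisfies*
$$\|\theta\|^2\ge L\,\|\mathbf f\|_Q^{2/L}.$$

*Proof.* We have $\sigma(v)^\top Q\,\sigma(v)\le v^\top Qv$ for all $v\in\mathbb R^2$. This is clear unless $v_1v_2<0$. In that case the terms removed by $\sigma$ are nonnegative, because $Q_{12}\le0$. Hence $\|\sigma(M)\|_Q\le\|M\|_Q$. Also $\|WM\|_Q\le\|W\|\,\|M\|_Q$.

For $\mathbf x=(x_1,x_2)$, the matrix $\mathbf xQ^{1/2}$ has orthonormal columns, so $\|W_1\mathbf x\|_Q\le\|W_1\|$. Induction over the layers and the AM–GM inequality give $\|\mathbf f\|_Q\le\prod_\ell\|W_\ell\|\le(\|\theta\|^2/L)^{L/2}$. ∎

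### 3.3 Setting and Basics

The pair $(X,Y)$ follows a finitely supported training distribution. A *sample* is the special case of equal weights. The model $f_\theta(x)$ is continuous in $\theta=(w,b)$, where $w$ is decayed and $b$, which may be absent, is not. For $\lambda>0$, put
$$\mathcal R(\theta)=\mathbb E\,d_\Omega(\mathbf 1_Y,f_\theta(X)),\qquad N(\theta)=\tfrac12\|w\|^2,\qquad J_\lambda=\mathcal R+\lambda N .$$

**Definition 1.** The model is *homogeneous of degree $L>0$* if, for every $\theta$, there is a continuous curve $\theta^t=(tw,b^t)$, $t>0$, with $\theta^1=\theta$ and $f_{\theta^t}=t^Lf_\theta$.

ReLU networks of depth $L$ are examples, with $w=\theta$. Their global minimizers exist and satisfy
$$\|\theta\|^2\le 2h_*/\lambda, \tag{2}$$
because $J_\lambda(0)=h_*$. The definition also allows leaky ReLUs, convolutions, pooling and undecayed biases. For the biases, multiply those of layer $\ell$ by $t^\ell$. A bias-free residual ReLU network is homogeneous of degree two if only its input and output matrices are decayed.

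## 4 Main Results

### 4.1 Problem Formulation

We use the following terms.

- **Confidence profile.** A profile is a permutation-invariant probability measure on $\Delta$. The profile $\mu_\theta$ of a model is the law of $p(f_\theta(X))$ after an independent uniform permutation of the classes. It carries the same information as the law of the sorted prediction. Distances between profiles are 1-Wasserstein distances.
- **Mean entropy.** We put $\mathcal H(\mu)=-\int\Omega\,d\mu$ and $\mathcal H(\theta)=\mathcal H(\mu_\theta)$.
- **Scale-stationary point.** This is a point $\theta$ at which $\frac{d}{dt}J_\lambda(\theta^t)|_{t=1}=0$. The derivative always exists, even for nonsmooth networks, so every local minimizer is scale-stationary.

The problem is to determine which sequences of profiles can occur as $\lambda$ increases.

**Proposition 1.** *At a scale-stationary point of a homogeneous model of degree $L$,*
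$$\mathcal H=\mathcal R+\frac\lambda L\|w\|^2=\frac2L\,J_\lambda+\Big(1-\frac2L\Big)\mathcal R. \tag{3}$$

*Proof.* By Lemma 1(1),
$$\frac d{dt}\mathcal R(\theta^t)\Big|_{t=1}=L\,\mathbb E\big\langle p(f_\theta(X))-\mathbf 1_Y,\ f_\theta(X)\big\rangle=L(\mathcal R-\mathcal H).$$
The derivative of the penalty is $\lambda\|w\|^2$, and the two derivatives sum to zero. ∎

The right side of (3) is a convex combination exactly when $L\ge2$. For $L=2$, the mean entropy equals the regularized objective itself.

### 4.2 Monotonicity of the Entropy

For $\lambda<\lambda'$, call $(\theta,\lambda)$ and $(\theta',\lambda')$ *compatible* if
$$J_\lambda(\theta)\le J_\lambda(\theta')\qquad\text{and}\qquad J_{\lambda'}(\theta')\le J_{\lambda'}(\theta).$$
This condition can be checked directly on two trained networks.

**Theorem 2.** *Let the model be homogeneous of degree $L\ge2$. If $(\theta,\lambda)$ and $(\theta',\lambda')$ are compatible and scale-stationary, then*
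$$\mathcal H(\theta')\ge\mathcal H(\theta)+\frac{\lambda'-\lambda}{L}\,\|w'\|^2 .$$
*The hypotheses hold for any two global minimizers. They also hold for any two points of a continuous curve $\lambda\mapsto\theta_\lambda$, defined on an interval, such that each $\theta_\lambda$ is a local minimizer of $J_\lambda$.*

*Proof.* Use primes for values at $\theta'$. Compatibility is equivalent to
$$\lambda(N-N')\le\mathcal R'-\mathcal R\le\lambda'(N-N'). \tag{4}$$
This gives $N\ge N'$, and then $\mathcal R'\ge\mathcal R$. Moreover,
$$J_{\lambda'}(\theta')=J_\lambda(\theta')+(\lambda'-\lambda)N'\ge J_\lambda(\theta)+(\lambda'-\lambda)N'.$$
Substituting both bounds into (3) proves the inequality. Global minimizers are compatible by definition.

Now consider a curve of local minimizers. The neighborhoods on which they are optimal need not have a uniform size, so we use Baire's theorem. Relation (4) is preserved by limits. It is also transitive along increasing values of $\lambda$, as one sees by adding the inequalities and using $N\ge N'$.

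Let $B$ be the relatively closed set of those $\lambda$ that have no neighborhood in which all pairs are compatible. By compactness, transitivity and passage to the limit, two values of $\lambda$ are compatible whenever no point of $B$ lies strictly between them. It therefore suffices to show that $B$ is empty.

Suppose it is not. By continuity and local minimality, $B$ is covered by the relatively closed sets
$$B_n=\{\lambda\in B:\ J_\lambda(\theta_\lambda)\le J_\lambda(\theta_{\lambda'})\text{ whenever }|\lambda'-\lambda|<1/n\}.$$
Baire's theorem gives an $n$ and a relatively open interval $I$ of length less than $1/n$ with $\emptyset\ne B\cap I\subset B_n$. Any two points of $B\cap I$ are compatible. Any $\lambda<\lambda'$ in $I$ are then compatible too: connect them through the first and last points of $B$ in $[\lambda,\lambda']$, if there are any. Thus $B\cap I=\emptyset$, a contradiction. ∎

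### 4.3 Entropy Is the Only Constraint

Linear models obey a stronger law, a form of the Pythagorean inequality of Csiszár (1975). Let $f_w(x)=\Phi(x)w$, and let $w,w'$ be the minimizers at $\lambda<\lambda'$, with predictions $p,p'$. Stationarity gives $a:=\lambda'w'-\lambda w=\mathbb E\,\Phi^\top(p-p')$. Since $\nabla\Omega^*$ is monotone, $\langle a,w-w'\rangle\ge0$. Hence
$$(\lambda'-\lambda)\langle a,w'\rangle=\|a\|^2+\lambda\langle a,w-w'\rangle\ge0 .$$
Lemma 1(1) now gives
$$\mathcal H(w')-\mathcal H(w)=\mathbb E\,d_\Omega(p,f_{w'}(X))+\langle a,w'\rangle\ge\mathbb E\,d_\Omega(p,f_{w'}(X)).$$
So a linear model cannot change its predictions without gaining entropy. For deep networks, no such refinement of the ordering of profiles holds.

**Theorem 3.** *Fix $k\ge2$, $L\ge3$ and $m\ge C$. Consider ReLU networks of depth $L$ on $\mathbb R^{km}$ with all hidden widths $m$. For profiles $\mu_1,\dots,\mu_k$, the following are equivalent.*

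1. $\mathcal H(\mu_1)\le\dots\le\mathcal H(\mu_k)$.
2. *For every $\varepsilon>0$, there are a finite sample with distinct inputs and coefficients $0<\lambda_1<\dots<\lambda_k$ such that, for each $j$, every global minimizer of $J_{\lambda_j}$ has profile within $\varepsilon$ of $\mu_j$.*

*Proof.* Statement 2 implies statement 1 by Theorem 2 and the continuity of $\mathcal H$. For the converse, we place $k$ signals about the label in the $k$ blocks of the input. More informative signals receive smaller scales, so they cost more norm to use. Additional training points then prevent the network from combining signals.

*Step 1: the signals.* Choose $k$ profiles with strictly increasing entropies below $h_*$, and mix a small multiple of the $j$-th one into $\mu_j$, using the same weight for every $j$. After a further approximation, we may assume that each $\mu_j$ has finite support in $\Delta^\circ$ and that $h_j=\mathcal H(\mu_j)$ satisfies
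$$h_1<\dots<h_k<h_* .$$

Let $Y$ be uniform. Given $Y=y$, draw $P_1,\dots,P_k$ independently with
$$\Pr(P_j=q\mid Y=y)=C\,q_y\,\mu_j(\{q\}).$$
These probabilities sum to one because $\mu_j$ has mean $u$. Then $P_j$ has law $\mu_j$, and the conditional distribution of $Y$ given $P_j$ is $P_j$. For a large number $T$, use the map $\zeta$ of Lemma 3 to define
$$X^j=T^{Lj}\zeta(P_j),\qquad \lambda_j=T^{2j-1}.$$
Until Step 3, $\mathcal R$ and $J_\lambda$ refer to this distribution of $(X,Y)$.

*Step 2: a constrained problem.* Call $\theta$ *admissible* if $\bar f_\theta$ vanishes on $Z$. The admissible set is closed and contains $0$.

Take the network $x\mapsto F(x^j)$ from Lemma 3 and multiply all its weights by $T^{-j}$. The result is admissible and predicts $P_j$. Its risk is $h_j$ by Lemma 1(2), and its penalty at $\lambda_j$ is $O(1/T)$. Hence any minimizer $\theta$ of $J_{\lambda_j}$ over the admissible set satisfies
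$$\mathcal R(\theta)\le h_j+O(1/T),\qquad \|\theta\|^2\le2h_*T^{1-2j}. \tag{5}$$
By Lemma 2, $\bar f_\theta$ depends on a single block, say the $i$-th.

If $i<j$, setting the other blocks to zero gives
$$\|\bar f_\theta(X)\|\le\|\theta\|^L\,\|X^i\|=O\big(T^{L(i-j+1/2)}\big)=O(T^{-L/2}).$$
Then $\mathcal R(\theta)=h_*+o(1)$, which contradicts (5) for large $T$.

So $i\ge j$. Since $\bar f_\theta(X)$ is a function of $P_i$, Lemma 1(2) gives
$$\mathcal R(\theta)=h_i+\mathbb E\,d_\Omega(P_i,f_\theta(X)).$$
For large $T$, (5) forces $i=j$ and $\mathbb E\,d_\Omega(P_j,f_\theta(X))=O(1/T)$. The finitely many atoms of $P_j$ do not depend on $T$. By Lemma 1(4), we can therefore fix $T$ so that, for each $j$, every admissible minimizer has profile within $\varepsilon/3$ of $\mu_j$.

*Step 3: removing the constraint.* Let $\xi_1,\xi_2,\dots$ be dense in $Z$. Define a new training distribution as follows. With probability $1-1/n$, draw $(X,Y)$ as above. With probability $1/n$, draw the input uniformly from $n^3\xi_1,\dots,n^3\xi_n$ and give it an independent uniform label. Let $J^{(n)}$ be the resulting objective at $\lambda_j$. Lemma 1(3) and positive homogeneity in the input give
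$$J^{(n)}(\theta)\ge\Big(1-\frac1n\Big)\mathcal R(\theta)+\lambda_jN(\theta)+n\sum_{i\le n}\max_c\bar f_\theta(\xi_i)_c . \tag{6}$$
For every admissible $\vartheta$, on the other hand,
$$J^{(n)}(\vartheta)\le J_{\lambda_j}(\vartheta)+h_*/n. \tag{7}$$

Let $\theta_n$ be any global minimizers of $J^{(n)}$. They are bounded by (2), and $J^{(n)}(\theta_n)\le h_*$. Each term of the sum in (6) is nonnegative and vanishes only if $\bar f_\theta(\xi_i)=0$. Thus every limit point of $(\theta_n)$ satisfies $\bar f_\theta(\xi_i)=0$ for all $i$, and so is admissible. By (6) and (7), it minimizes $J_{\lambda_j}$ over the admissible set.

The added inputs have total mass $1/n$. Consequently, for large $n$ and each $j$, every global minimizer has profile within $2\varepsilon/3$ of $\mu_j$. Fix such an $n$.

*Step 4: passing to a sample.* Approximate the probabilities by rationals, replace each atom by the corresponding number of copies, and perturb the inputs so that they are distinct. This gives samples with uniformly bounded supports that converge weakly to the distribution of Step 3. Their objectives and profiles converge uniformly on the ball (2). Limit points of their minimizers are therefore minimizers for Step 3, and a sufficiently close sample satisfies statement 2. ∎

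**Corollary 4.** *Take the architecture of Theorem 3 with $k=2$, and let $\Psi$ be any continuous function of the profile. Then $\Psi(\mu_\theta)$ is nonincreasing in $\lambda$ along global minimizers, for every sample, if and only if $\Psi$ is a nonincreasing function of $\mathcal H$.*

*Proof.* Sufficiency is Theorem 2. For necessity, Theorem 3 and continuity show that $\mathcal H(\mu)\le\mathcal H(\mu')$ implies $\Psi(\mu)\ge\Psi(\mu')$. When the entropies are equal, this applies in both directions. ∎

### 4.4 Over-parameterized Networks

The proof of Theorem 3 exhausts the width of the first layer, so its data depend on the architecture. One might hope that other confidence scores become monotone once the network is much wider than the sample. The next theorem excludes this, and it also covers depth two. Derivatives on $\Delta^\circ$ are taken within the space of vectors whose coordinates sum to zero.

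**Theorem 5.** *Suppose that $\Omega$ is twice continuously differentiable on $\Delta^\circ$, with positive definite Hessian. Let $\psi$ be continuous and permutation invariant on $\Delta$, and twice continuously differentiable on $\Delta^\circ$. Fix a ReLU architecture on $\mathbb R^2$ with depth $L\ge2$ and all hidden widths at least two.*

*Then $\mathbb E\,\psi(p(f_\theta(X)))$ is nonincreasing in $\lambda$ along global minimizers, for every training distribution with two inputs, if and only if $\psi=c\,\Omega+c'$ with $c\ge0$.*

*Proof.* Sufficiency is Theorem 2. We prove necessity.

*Step 1: a solvable problem.* Choose $z=\bar z\ne0$ and $s=(s_1,s_2)$ with positive entries, such that $p_i=p(s_iz)\in\Delta^\circ$. Choose any $r\in\mathbb R^2$ with $\langle r,s\rangle=1$. For small $\eta>0$, the inputs
$$x_1=(s_1,\eta r_2),\qquad x_2=(s_2,-\eta r_1)$$
satisfy the hypotheses of Lemma 4. Since $r_1x_1+r_2x_2=(1,0)$, we have $Qs=r$ and $s^\top Qs=1$. Give each input mass $1/2$. For small $\epsilon>0$, choose the label distributions and the decay coefficient as
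$$q_i=p_i+\epsilon r_iz\in\Delta^\circ,\qquad \lambda'=\tfrac\epsilon2\|z\|^{2-2/L}. \tag{8}$$
We claim that every global minimizer of $J_{\lambda'}$ has output matrix $\mathbf f^*=zs^\top$.

A minimizer has centered outputs, since centering the columns of $W_L$ preserves the risk and reduces the norm. Let $\mathcal R_0(\mathbf f)$ be the risk with label distributions $p_i$. The risk with labels $q_i$ is $\mathcal R_0(\mathbf f)-\frac\epsilon2z^\top\mathbf fQs$. By Cauchy–Schwarz, $z^\top\mathbf fQs\le\|z\|\,\|\mathbf f\|_Q$. With $\tau=\|\mathbf f\|_Q/\|z\|$, Lemma 4 yields
$$J_{\lambda'}(\theta)\ge\mathcal R_0(\mathbf f)+\frac{\epsilon\|z\|^2}2\,\varphi(\tau),\qquad \varphi(\tau)=\frac L2\tau^{2/L}-\tau . \tag{9}$$
Equality holds, with $\mathbf f=\mathbf f^*$ and $\tau=1$, for the network $(a,b)\mapsto\sigma(a)z$ that uses one unit per hidden layer and has all layer norms equal to $\|z\|^{1/L}$.

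Put $\delta=\|\mathbf f-\mathbf f^*\|_Q$. On centered matrices, $\mathcal R_0$ is convex and has zero gradient and positive definite Hessian at $\mathbf f^*$. Hence
$$\mathcal R_0(\mathbf f)-\mathcal R_0(\mathbf f^*)\ge c_1\min(\delta,\delta^2)$$
for some $c_1>0$. Also $\varphi'(1)=0$, $\varphi$ has at most linear growth, and $|\tau-1|\le\delta/\|z\|$. Hence
$$\varphi(\tau)-\varphi(1)\ge-c_2\min(\delta,\delta^2).$$
Neither constant depends on $\epsilon$, so (9) proves the claim for small $\epsilon$. When $L=2$ we have $\varphi\equiv0$, and any $\epsilon$ with $q_i\in\Delta^\circ$ works.

*Step 2: comparison with small decay.* A network with widths at least two can realize any two output vectors at $x_1,x_2$. Indeed, its first layer can send them to the first two coordinate vectors. By Lemma 1(2) and (4), the predictions of the minimizers therefore tend to $q_1,q_2$ as $\lambda\downarrow0$. Monotonicity gives $\sum_i\psi(q_i)\ge\sum_i\psi(p_i)$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain
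$$\sum_ir_i\,\langle\nabla\psi(p_i),z\rangle\ge0\qquad\text{whenever }\langle r,s\rangle=1 .$$
An affine function that is nonnegative on a line is constant on it. It follows that
$$\frac{\langle\nabla\psi(p(s_1z)),z\rangle}{s_1}=\frac{\langle\nabla\psi(p(s_2z)),z\rangle}{s_2}\ge0. \tag{10}$$

*Step 3: integration.* By permutation invariance, the gradients of $\psi$ and $\Omega$ vanish at $u$, and their Hessians there are $\alpha I$ and $\beta I$, with $\beta>0$. Given $q\in\Delta^\circ\setminus\{u\}$, take $z=\nabla\Omega(q)$ and $s_1=1$ in (10), and let $s_2\downarrow0$. Since $p(s_2z)=u+s_2z/\beta+o(s_2)$, we get
$$\langle\nabla\psi(q),\nabla\Omega(q)\rangle=c\,\|\nabla\Omega(q)\|^2,\qquad c=\alpha/\beta\ge0 .$$
Thus $\psi-c\,\Omega$ is constant along the flow $\dot q=-\nabla\Omega(q)$.

Because $\Omega$ is symmetric and convex, the coordinates of $\nabla\Omega(q)$ are ordered like those of $q$. They sum to zero, so the smallest coordinate of $q$ does not decrease along the flow. The flow therefore stays in a compact subset of $\Delta^\circ$ and converges to $u$, the unique minimizer of $\Omega$. Hence $\psi-c\,\Omega$ is constant on $\Delta^\circ$, and by continuity on $\Delta$. ∎

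Taking $\psi(q)=\|q\|^2$ shows that, within this class of losses, the score used by Qi, Gong and Li is always monotone exactly when $\Omega$ is a positive multiple of $\|q\|^2-1$. This does not conflict with their local upper bound. It shows that for cross-entropy the bound cannot be strengthened to a comparison between trained networks.

## 5 Exact Examples

The examples below use softmax cross-entropy. They are derived analytically, and no experiments are involved.

### 5.1 Weight Decay Can Raise Confidence

**A large increase.** Let $C=1000$. Under $\mu_1$, let the prediction be uniform on four classes. Under $\mu_2$, let it be a vertex with probability $0.79$ and $u$ otherwise. Then
$$\mathcal H(\mu_1)=\log4\approx1.386<1.451\approx0.21\log1000=\mathcal H(\mu_2).$$
By Theorem 3, there are samples on which increasing the decay raises both $\mathbb E\max_cp_c$ and $\mathbb E\|p\|^2$ from about $0.25$ to more than $0.79$. Replacing four by $K$, with $K\to\infty$ and $\log K/\log C\to0$, gives an increase from nearly $0$ to nearly $1$.

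**Two inputs.** Let $C=L=2$, with any width at least two. Take the equally likely inputs $(1,1)$ and $(4,3)$. Let the first class have probabilities $0.72$ and $\frac{81}{82}+0.01$ at these inputs. This is (8) with $s=(1,4)$, $r=(-3,1)$, $\eta=1$, $z=\frac{\log3}2(1,-1)$ and $\epsilon=0.02/\log3$.

As $\lambda\downarrow0$, the predictions tend to these probabilities. At $\lambda=0.01/\sqrt2$, they are exactly $\frac34$ and $\frac{81}{82}$. The mean entropy rises from about $0.304$ to $0.314$. At the same time, the mean confidence rises by $0.01$ and $\mathbb E\|p\|^2$ rises by about $0.004$.

### 5.2 The Hypotheses of Theorem 2

**Degree below two.** Let $0<L<2$. Take two equally likely inputs, both with label $1$, and the one-parameter homogeneous model
$$f_\theta(x_1)=\big(\sigma(\theta)^L+S\,\sigma(-\theta)^L\big)\mathbf 1_1,\qquad f_\theta(x_2)=\sigma(\theta)^L\,\mathbf 1_1 .$$
The minimum of $J_\lambda$ over $\theta\ge0$ does not depend on $S$, and it increases continuously from $0$ toward $h_*$ as $\lambda$ grows. Over $\theta\le0$ the risk is at least $h_*/2$, and the minimum tends to $h_*/2$, locally uniformly in $\lambda$, as $S\to\infty$.

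For large $S$, the two minima thus agree at some $\lambda_S$ in a fixed compact subset of $(0,\infty)$. There the negative minimizer tends to $0$ as $S\to\infty$, while the positive one stays away from $0$. By (4), $N$ jumps down as $\lambda$ crosses $\lambda_S$. Identity (3) reads $\mathcal H=J_\lambda+(2/L-1)\lambda N$, and $\min J_\lambda$ is continuous in $\lambda$. So the entropy jumps down as well.

**A decayed bias.** Let $C=2$. Add a decayed output bias to a depth-two ReLU network of any width, and take the equally likely inputs $0,1\in\mathbb R$, with label distributions $q_0,q_1$. Put $e=(1,-1)/\sqrt2$. A minimizer has outputs $t_0e$ and $t_1e$ and penalty $\lambda(t_0^2/2+|t_1-t_0|)$, so the problem is strictly convex in $(t_0,t_1)$.

Let $g(t)=\tanh(t/\sqrt2)/\sqrt2$ and $y_i=\langle q_i,e\rangle$. When $t_1<t_0$, the optimality equations are
$$g(t_1)=y_1+2\lambda,\qquad g(t_0)=y_0-2\lambda(1+t_0).$$
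Choose $y_1=g(0.1)-0.2$ and $y_0=g(0.1)+0.22$. At $\lambda=0.1$ the equations give $t_0=t_1=0.1$, with
$$\frac{dt_1}{d\lambda}=\frac2{g'(0.1)},\qquad \frac{dt_0}{d\lambda}=-\frac{2.2}{g'(0.1)+0.2}.$$
Hence $t_1<t_0$ for $\lambda$ slightly below $0.1$, as required. The two derivatives have a positive sum because $g'\le1/2$. The entropy of $p(te)$ has negative derivative at $t=0.1$. The mean entropy therefore strictly decreases on an interval ending at $\lambda=0.1$.

## 6 Conclusion

In homogeneous models of degree at least two, weight decay increases the mean of the entropy that generates the loss. For ReLU networks of depth at least three and width at least the number of classes, any sequence of confidence profiles consistent with this rule can be approximated. Over-parameterization does not make any other smooth symmetric score monotone.

These statements concern the training distribution. The samples in Theorem 3 are worst-case constructions with very unequal input norms, so other scores may well be monotone on typical data. We do not know whether the full converse holds for depth-two networks of fixed width, where we have proved only Theorem 5.

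## References

- Altun, Y., Smola, A. (2006). Unifying divergence minimization and statistical inference via convex duality. *COLT*.
- Bai, Y., Mei, S., Wang, H., Xiong, C. (2021). Don't just blame over-parametrization for over-confidence. *ICML*.
- Beurling, A., Deny, J. (1958). Espaces de Dirichlet. I. Le cas élémentaire. *Acta Mathematica* 99.
- Błasiok, J., Gopalan, P., Hu, L., Nakkiran, P. (2023). When does optimizing a proper loss yield calibration? *NeurIPS*.
- Blondel, M., Martins, A., Niculae, V. (2020). Learning with Fenchel–Young losses. *JMLR* 21.
- Braverman, M., Chen, X., Kakade, S., Narasimhan, K., Zhang, C., Zhang, Y. (2020). Calibration, entropy rates, and memory in language models. *ICML*.
- Clarté, L., Loureiro, B., Krzakala, F., Zdeborová, L. (2023). Theoretical characterization of uncertainty in high-dimensional linear classification. *Machine Learning: Science and Technology* 4.
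- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.
- Dudík, M., Phillips, S., Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR* 8.
- Guo, C., Pleiss, G., Sun, Y., Weinberger, K. (2017). On calibration of modern neural networks. *ICML*.
- Kamenica, E., Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Mairal, J., Yu, B. (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- Neyshabur, B., Tomioka, R., Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.
- Qi, B. (2026). Conjugate learning theory: Uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177.
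- Qi, B., Gong, W., Li, L. (2025). Towards understanding the optimization mechanisms in deep learning. arXiv:2503.23016.
- Wei, C., Lee, J., Liu, Q., Ma, T. (2019). Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.
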